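# Near-Optimal Sample Complexity of Finding Locally Optimal Prompts from Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt learning on imbalanced data is limited by the supply of minority examples. We study how many are needed to find a prompt whose population risk cannot be lowered by more than $\epsilon$ by replacing one token. Suppose that a replacement changes the loss of an example by at most $\sigma$, and that the initial population risk is within $\Delta$ of optimal. We show that $\tilde O(\sigma^2/\epsilon^2+\sigma\sqrt\Delta/\epsilon^{3/2})$ examples suffice, using polynomially many model calls. Our main result is a lower bound that matches this rate up to logarithms. It applies to every learner that outputs a single prompt, even one with complete knowledge of the loss function and unlimited computation. It holds when $\Delta/\epsilon$ is large, the prompt length and vocabulary size are at least $\Delta/\epsilon$, and $\sigma/\epsilon\ge\ln^5(\Delta/\epsilon)$. We also show that $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ examples suffice to find an $\epsilon$-stationary point of a nonconvex population risk in $\mathbb R^d$, when each loss is Lipschitz and smooth and the initial gap is bounded. This improves on the $\epsilon^{-3}$ examples used by variance reduction when $d\ll\epsilon^{-3}$. We prove it near-optimal only for $d\le1/\epsilon$.

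## 1 Introduction

Black-box discrete prompt learning adapts a language model by searching over token sequences (Diao et al., 2022). For imbalanced classes, the mDP-DPG method (Anonymous) performs this search on a pairwise AUC loss. It combines policy gradients with the STORM estimator and states an oracle complexity of $O(\epsilon^{-3})$ for reaching a stationary point.

Oracle complexity counts evaluations of the model. Under class imbalance, a second resource matters: the number of distinct minority examples. If every iteration draws a new pair, the two counts coincide. If pairs come from a fixed training set, the guarantee concerns that set, and the search may overfit it.

Checking that a given prompt is locally optimal takes only $\tilde O(\sigma^2/\epsilon^2)$ examples. Finding one may take $\Delta/\epsilon$ improving steps, each chosen using the data. It is unclear whether those steps must cost additional examples. A learner need not follow any particular search path, and with enough model calls it can inspect the whole empirical landscape before choosing.

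We show that the steps do have an unavoidable cost, and we determine that cost up to logarithms. Our contributions are the following.

1. **A lower bound for all learners.** In the parameter range stated in the abstract, finding an $\epsilon$-locally optimal prompt requires $\tilde\Omega(\sigma^2/\epsilon^2+\sigma\sqrt\Delta/\epsilon^{3/2})$ minority examples in the worst case (Theorem 2). This holds for the square AUC loss with a fully known scoring function and unlimited majority examples.

2. **A matching algorithm.** Local search with a reweighted holdout attains this rate (Theorem 1). For losses in $[0,1]$, including the exact AUC loss, it needs $\tilde O(\epsilon^{-2})$ examples, with only polylogarithmic dependence on prompt length and vocabulary size.

3. **Stationary points from fewer than $\epsilon^{-3}$ examples.** For Lipschitz and smooth losses with bounded initial gap, we obtain the bound $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ in dimension $d$ (Theorem 3).

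Table 1: Examples used to find an $\epsilon$-locally optimal prompt of length $n$, omitting logarithms. The first three rows apply earlier techniques to this problem.

| Technique | Examples |
|---|---|
| Uniform convergence | $n\sigma^2/\epsilon^2$ |
| Fresh data (Greiner, 1996) or the Ladder (Blum & Hardt, 2015) | $\sigma^2\Delta/\epsilon^3$ |
| Private holdout (Bassily et al., 2016; Hardt, 2017) | $\sigma^2\sqrt\Delta/\epsilon^{5/2}$ |
| Theorem 1, matched in the range of Theorem 2 | $\sigma^2/\epsilon^2+\sigma\sqrt\Delta/\epsilon^{3/2}$ |

## 2 Related Works

**Local Search from Samples.** Greiner (1996) analyzes hill climbing with fresh examples at each step. Song et al. (2021) obtain an $\epsilon^{-3}$ rate for the corresponding problem in potential games with bandit feedback. Cheng et al. (2026) allow complete access to each sampled loss, as our lower bound does, but study global minimizers.

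**Adaptive Data Analysis.** Differential privacy answers $k$ adaptive queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha^2)$ examples (Dwork et al., 2015; Bassily et al., 2016). This is tight for mechanisms that are also accurate on their sample (Nissim et al., 2018; Lyu & Talwar, 2024). Gribelyuk et al. (2026) take up the question of attaining $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ without that requirement. We need a bound of this form in which only positive replies are charged. We prove it as Lemma 1 and claim no priority for it. Its ingredients come from private multiplicative weights (Hardt & Rothblum, 2010), guess-and-check holdouts (Rogers et al., 2020) and target charging (Cohen & Lyu, 2023).

**Fingerprinting Lower Bounds.** The attacks of Hardt & Ullman (2014) and Steinke & Ullman (2015) use an analyst who knows the population and whose future queries are hidden. They do not directly apply to a fixed, known loss. For analysts without knowledge of the population, Elder (2016) gives attacks on posterior-based mechanisms, and Nissim et al. (2023) prove hardness for efficient mechanisms under cryptographic assumptions. Our bound is unconditional. It uses the Beta-prior form of fingerprinting (Steinke & Ullman, 2017), together with tree codes and backspacing from interactive coding (Schulman, 1996).

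**Variance Reduction.** SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) use $\tilde O(\epsilon^{-3})$ examples. Uniform convergence of gradients gives $\tilde O(d/\epsilon^2)$ (Mei et al., 2018). Foster et al. (2019) distinguish the sample and oracle complexities of stationarity. Arora et al. (2023) privately find stationary points of the *empirical* risk with $\tilde O(\sqrt d\,\epsilon^{-3/2})$ examples, but their population bound retains an $\epsilon^{-3}$ term. Theorem 3 uses a tree of gradient differences, as they do, and the reduction from vector means to scalar queries of Feldman et al. (2017).

## 3 Methodology

Section 3.1 states the problem. Section 3.2 gives a procedure for comparing risks on reused data, and Section 3.3 applies it to prompts.

**Notations.** A prompt is a string $T\in\mathcal W^n$ over a vocabulary $\mathcal W$. Two prompts are *neighbors* if they differ in one position. We write $Pq=\mathbb E_{z\sim P}\,q(z)$, and $\Pi_{\mathcal C}$ for Euclidean projection onto $\mathcal C$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the problem parameters and the inverse failure probability.

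### 3.1 Problem Statement

An example $z=(S^+,S^-)$ pairs a minority text with an independent majority text. Given the black-box score $h$, the square AUC loss is

$$f(T,z)=\big(1-h([T,S^+])+h([T,S^-])\big)^2. \tag{1}$$

Our upper bound allows any loss $f$. The population risk is $F(T)=\mathbb E_{z\sim P}f(T,z)$. A prompt $T$ is **$\epsilon$-locally optimal** if

$$F(T')\ge F(T)-\epsilon\quad\text{for every neighbor }T'\text{ of }T.$$

The learner receives independent examples from $P$ and may evaluate each of them repeatedly.

### 3.2 Reusing Examples through Audited Comparisons

A *comparison* consists of a function $q$ with values in $[-1,1]$ and a threshold $\theta$. At tolerance $\alpha$, the reply YES is *valid* if $Pq\ge\theta-\alpha$, and NO is valid if $Pq\le\theta+\alpha$. A *$(k,b)$-session*, where $b\le k$, contains at most $k$ comparisons and closes after the $b$-th YES. Each comparison may depend on earlier replies.

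We divide the examples into $J$ groups of size $m$. Group 1 produces the replies, and group $j+1$ audits group $j$. When two groups disagree, we correct the weights of their examples. The routine $\mathrm{Test}(x)$ *fires* with probability $1/(1+e^{-\lambda x})$, using fresh randomness.

---

**Algorithm 1** Audited comparisons (one epoch)

**Input:** fresh examples $z_{ji}$ for $j\le J$ and $i\le m$; parameters $\gamma,\lambda$; $\eta=\gamma/3$.

**Initialization:** weight functions $w_1\equiv\dots\equiv w_J\equiv1$.

For each comparison $(q,\theta)$:

1. Compute $e_j=\frac1m\sum_iw_j(z_{ji})q(z_{ji})$ for all $j$.
2. For $j=1,\dots,J-1$ and $s=\pm1$, run $\mathrm{Test}(s(e_j-e_{j+1})-2\gamma)$. At the first firing, make the pointwise correction
$$w_j\leftarrow\Pi_{[0,2]}(w_j-2\eta sq),\qquad w_{j+1}\leftarrow\Pi_{[0,2]}(w_{j+1}+\eta sq).$$
If this is the $b$-th correction, the epoch *expires*. Otherwise return to line 1.
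3. If no test in line 2 fired, reply YES if $\mathrm{Test}(e_1-\theta)$ fires, and NO otherwise.

---

When an epoch expires, a new one takes over the pending comparison. Appendix A gives the parameter values.

### 3.3 Searching over Prompts

Start from a prompt $T_0$. At the current prompt $T$, scan the neighbors $T'$ and submit

$$q(z)=\frac{f(T,z)-f(T',z)}{\sigma},\qquad\theta=\frac{3\epsilon}{4\sigma},\qquad\alpha=\frac{\epsilon}{4\sigma}. \tag{2}$$

Move to $T'$ at the first YES. Output $T$ if a complete scan contains no YES.

## 4 Sample Complexity Analysis

**Lemma 1** (Validity of the audit, proof in Appendix A.1). *With $\tilde O(\alpha^{-2}+\sqrt b/\alpha)$ examples, Algorithm 1 with restarts answers every comparison of a $(k,b)$-session validly with probability at least $1-\beta$.*

**Assumption 1** (Token influence). *For all $z$ and all neighbors $T,T'$, we have $|f(T,z)-f(T',z)|\le\sigma$.*

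**Assumption 2** (Initial gap). *$F(T_0)-\min_TF(T)\le\Delta$.*

### 4.1 Results for Discrete Prompts

**Theorem 1** (Upper bound, proof in Appendix A.2). *Let Assumptions 1 and 2 hold, and let $\epsilon\le\min\{\sigma,\Delta\}$. With probability at least $1-\beta$, the search of Section 3.3 returns an $\epsilon$-locally optimal prompt using*

$$M=\tilde O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma\sqrt\Delta}{\epsilon^{3/2}}\Big)$$

*examples and $O(Mn|\mathcal W|\Delta/\epsilon)$ loss evaluations.*

**Remark 1** (Proof in Appendix A.2). For losses in $[0,1]$, take $\sigma=\Delta=1$. This gives $\tilde O(\epsilon^{-2})$ examples and $\tilde O(n|\mathcal W|\epsilon^{-3})$ evaluations. The output also meets the criterion used for mDP-DPG: its point mass has gradient mapping of norm at most $\sqrt n\,\epsilon$ for the risk over product distributions.

**Theorem 2** (Lower bound, proof in Appendix B). *There is an absolute constant $D_0$ with the following property. Suppose that*

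$$D:=\Delta/\epsilon\ge D_0,\qquad\min\{n,|\mathcal W|\}\ge D,\qquad\sigma\ge\epsilon\ln^5D.$$

*Then there are a fixed loss of the form (1), with a real-valued score, satisfying Assumption 1, and a family of populations satisfying Assumption 2, such that the following holds. Every learner that outputs an $\epsilon$-locally optimal prompt with probability at least $2/3$ on each population needs*

$$\Omega\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma\sqrt\Delta}{\epsilon^{3/2}\ln^{16}D}\Big)$$

*minority examples. The learner may be randomized, may know the loss and the majority distribution, and may use unlimited computation.*

**Remark 2.** The second term dominates, up to logarithms, when $\Delta>\sigma^2/\epsilon$. For instance, take $n=|\mathcal W|=D$ and $\sigma=\epsilon\ln^5D$. A given prompt can then be checked with polylogarithmically many examples, while finding one takes $\tilde\Theta(\sqrt D)$. Assumption 2 bounds only the population gap. Individual losses in the construction can have range larger than $\Delta$.

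**Remark 3** (Idea of the lower bound). A prompt encodes a long sequence of guesses about hidden coin biases, together with claims about their total payoff. Each example holds noisy observations of the coins, so it can compute its own payoff. Guesses fitted to an example pay slightly more on that example than on the population. Once its payoff departs from the claims, the example holds no further observations along that sequence. This rule uses only the example's own data, so knowing the loss reveals nothing more. The remaining work is to ensure that every local optimum encodes a long sequence of good guesses with accurate claims.

### 4.2 Results for Smooth Losses

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, let $x_0\in\mathcal C$, and let $F(x)=\mathbb Ef(x,z)$.

**Assumption 3** (Smooth losses). *For every $z$, the gradient $\nabla f(\cdot,z)$ is $L$-Lipschitz and has norm at most $G$ on $\mathcal C$. Moreover, $F(x_0)-\inf_{\mathcal C}F\le\Delta$.*

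The gradient mapping is $\mathcal G(x)=L\big(x-\Pi_{\mathcal C}(x-\nabla F(x)/L)\big)$. It equals $\nabla F(x)$ when $\mathcal C=\mathbb R^d$.

**Theorem 3** (Stationary points, proof in Appendix C). *Let Assumption 3 hold, and let $\epsilon\le G$. A first-order algorithm finds $x\in\mathcal C$ with $\|\mathcal G(x)\|\le\epsilon$, with probability at least $1-\beta$, using*

$$\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{\sqrt{dGL\Delta}}{\epsilon^{3/2}}\Big)$$

*examples and polynomially many gradient evaluations. If $G\ge4\epsilon$ and $L\Delta\ge4\epsilon^2$, then $\Omega(G^2/\epsilon^2)$ examples are necessary in the worst case for success probability $2/3$.*

**Remark 4.** The second term is the geometric mean of $d$ and the variance reduction rate $GL\Delta/\epsilon^3$. For $G=L=\Delta=1$ and $d=1/\epsilon$, both variance reduction and uniform convergence give $\tilde O(\epsilon^{-3})$. Theorem 3 shows that the sample complexity there is $\tilde\Theta(\epsilon^{-2})$.

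## 5 Conclusion

In the range of Theorem 2, finding a locally optimal prompt takes $\tilde\Theta(\sigma^2/\epsilon^2+\sigma\sqrt\Delta/\epsilon^{3/2})$ minority examples. The first term pays for checking a prompt, and the second for finding it. These are worst-case results with unoptimized logarithms, and we report no experiments. We have not proved the second term of the lower bound for stationary prompt *distributions*. We also do not know whether the $\sqrt d$ term in Theorem 3 is necessary.

# Appendix

Symbols introduced within an appendix are local to it.

## A Proofs of the Discrete Upper Bound

### A.1 Proof of Lemma 1

Allow $E_0=\lceil\log_2(2/\beta)\rceil$ epochs, and set

$$J=\Big\lceil\log_2\frac{4bE_0}\beta\Big\rceil,\quad\gamma=\frac\alpha{4J},\quad Q=6Jk,\quad\nu=\Big\lceil\log_2\frac{2^{J+8}Q}{\gamma^2}\Big\rceil,$$

$$\lambda=\frac\nu\gamma,\qquad\kappa=\min\Big\{\frac\gamma{10},\frac1{6\nu\sqrt b}\Big\},\qquad m=\Big\lceil\frac{4\lambda}\kappa\Big\rceil.$$

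We may assume $\alpha\le1$. The total number of examples is $E_0Jm=\tilde O(\alpha^{-2}+\sqrt b/\alpha)$. Fix one epoch, and condition on the earlier epochs and on the caller's randomness.

**An ideal process.** For the analysis, extend line 2 to $j=J$ by setting $e_{J+1}=Pq$. A firing of this additional test updates only $w_J$. Using the same coins, the ideal and real processes agree until such a test fires.

Tests comparing $e_j$ with $e_{j+1}$ have *type* $j$, and reply tests have type 0. Let $N_j$ count the firings of type $j$ in the ideal process. Then $N_0\le b$ and $\sum_{j\ge1}N_j\le b$. There are at most $(k+b)(2J+1)\le Q$ tests. Their outcomes form a transcript $\pi$, which determines all comparisons and weight functions.

A test with argument $x$ *errs* if it fires with $x<-\gamma$ or does not fire with $x>\gamma$. The expected number of errors is at most $Qe^{-\nu}$.

**Step 1: weights that remove the bias.** Fix an example $z_{ji}$ of the sample $S$. Let $S'$ replace it by an independent copy, and put

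$$Z=\frac{\Pr(\pi\mid S')}{\Pr(\pi\mid S)},\qquad u=\min\{Z,2\},$$

where $\pi$ is generated from $S$. A transcript generated from $S'$ is independent of $z_{ji}$ and has the same marginal law as $\pi$. Hence, for every bounded function $H_\pi$ determined by the transcript,

$$\mathbb E[Z\,H_\pi(z_{ji})]=\mathbb E[PH_\pi]. \tag{3}$$

Given the preceding outcomes, the replacement affects only tests of types $j-1$ and $j$. It shifts their log-odds by some $a$ with $|a|\le4\lambda/m\le\kappa$. Consider such a test, with firing probability $p$ and firing indicator $I$. Its factor in $Z$ is $Y=e^{aI-\Gamma(a)}$, where $\Gamma(a)=\ln(1-p+pe^a)$. For $|a|\le1$,

$$pa\le\Gamma(a)\le p(a+a^2).$$

The conditional expectation of $-\ln Y$ is therefore at most $p\kappa^2$. Since $(u-1)^2\le6(\sqrt Z-1)^2$ and $\mathbb E(\sqrt Z-1)^2=2-2\mathbb E\sqrt Z\le-\mathbb E\ln Z$, summing over tests gives

$$\mathbb E(u-1)^2\le6\kappa^2\,\mathbb E(N_{j-1}+N_j). \tag{4}$$

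Next put $c=4\nu^2\kappa^2$, so that $c\le\nu\kappa\le1/6$. Conditionally on the past and on both samples,

$$\ln\mathbb E[Y^\nu e^{-cI}]=\Gamma(\nu a-c)-\nu\Gamma(a)\le p\big((\nu a-c)^2-c\big)\le0.$$

The product of these factors is a supermartingale, and there are at most $2b$ firings. Thus $\mathbb EZ^\nu\le e^{2bc}\le2$, and

$$\mathbb E(Z-u)\le2^{1-\nu}\,\mathbb EZ^\nu\le2^{2-\nu}. \tag{5}$$

**Step 2: regret within one group.** Write the successive corrections to group $j$ as $w^{t+1}=\Pi_{[0,2]}(w^t-\eta_tq_t)$. Projection does not increase the distance to $u\in[0,2]$. Expanding the square and telescoping, we get for every $z$

$$\sum_t\eta_tq_t(z)\big(w^t(z)-u\big)\le\tfrac12(1-u)^2+\tfrac12\sum_t\eta_t^2.$$

Apply this to each $z_{ji}$ with its own $u$, and average over $i$. The function $H_\pi=\sum_t\eta_tq_t$ is bounded by $b$ in absolute value. So (3), (4) and (5) yield

$$\mathbb E\sum_t\eta_t(e_j^t-Pq_t)\le3\kappa^2\,\mathbb E(N_{j-1}+N_j)+\tfrac12\mathbb E\sum_t\eta_t^2+b\,2^{2-\nu}, \tag{6}$$

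where $e_j^t$ is the estimate just before correction $t$.

**Step 3: combining the groups.** Multiply (6) by $2^j$ and sum over $j$. Let $V=\sum_{j=1}^J2^j\,\mathbb EN_j$.

A firing of test $(j,s)$ contributes $2^{j+1}\eta s(e_j-e_{j+1})$ to the left side. For $j<J$ this is because the terms in $Pq$ cancel, and for $j=J$ because $e_{J+1}=Pq$. The contribution is at least $2^{j+1}\eta\gamma$ unless the test errs, in which case it falls short by at most $2^{J+1}$. The same firing contributes at most $3\cdot2^j\eta^2$ to the quadratic terms on the right.

Since $2\eta\gamma-3\eta^2=\gamma^2/3$, we obtain

$$\frac{\gamma^2}3V\le3\kappa^2(2b+3V)+2^{J+2}Q\,2^{-\nu}\le\gamma^2\Big(\frac{6b+9V}{100}+\frac1{64}\Big).$$

Hence $V\le b/2$.

**Step 4: conclusion.** By Markov's inequality, the ideal epoch expires with probability at most $1/4$. A test of type $J$ fires with probability at most $2^{-J}b\le\beta/(4E_0)$. The real epoch therefore expires with probability at most $1/2$.

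Suppose that no test errs and no test of type $J$ fires. Before each reply, $|e_j-e_{j+1}|\le3\gamma$ for all $j\le J$, so $|e_1-Pq|\le3J\gamma$. The reply is then valid, because $(3J+1)\gamma\le\alpha$. An epoch thus gives an invalid reply with probability at most $2^{-J}b+Qe^{-\nu}\le\beta/(2E_0)$.

All $E_0$ epochs expire with probability at most $\beta/2$. A union bound completes the proof. $\square$

### A.2 Proofs of Theorem 1 and Remark 1

Use (2) with $b=\lfloor2\Delta/\epsilon\rfloor+1$ and $k=bn|\mathcal W|$. If all replies are valid, each YES lowers $F$ by at least $\epsilon/2$. There are then at most $b-1$ moves, so the search ends within the session. Its last scan shows that no neighbor improves $F$ by more than $\epsilon$. Lemma 1 gives the number of examples. Each comparison needs at most two loss evaluations per example. This proves Theorem 1.

For Remark 1, let $\mathcal L(p)=\mathbb E_{T'\sim p}F(T')$. Let $\mathcal G$ be its gradient mapping, with any step size, at the point mass on the output $T$. Then $\sum_a\mathcal G_{i,a}=0$, and $\mathcal G_{i,a}\le0$ for $a\ne T_i$. Write $T^{i\to a}$ for $T$ with token $i$ replaced by $a$. The projection inequality gives

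$$\|\mathcal G\|^2\le\langle\nabla\mathcal L,\mathcal G\rangle=\sum_i\sum_{a\ne T_i}(-\mathcal G_{i,a})\big(F(T)-F(T^{i\to a})\big)\le\epsilon\sum_i\mathcal G_{i,T_i}\le\epsilon\sqrt n\,\|\mathcal G\|.\qquad\square$$

## B Proof of Theorem 2

Appendix B.1 defines a guessing problem and proves that it is hard. Appendices B.2 to B.4 reduce it to finding a locally optimal prompt, and B.5 sets the scale.

Let $K$ be a sufficiently large even integer, and let $k=K/2$. Define

$$g(a)=5+4\log_2a,\quad B=\lceil g(K)\rceil+1,\quad\rho=(16B+24)^{-2},\quad r=\frac\rho{32},\quad\delta=\frac\rho{448},$$

$$\tau=\sqrt{2K\ln(4/\delta)},\qquad R=\lceil2r^{-2}\ln(4/\delta)\rceil,\qquad\mathcal T=\tau\mathbb Z\cap[-K-\tau,K+\tau].$$

We use Hoeffding's maximal inequality in the following form. For at most $K$ independent variables in $[-1,1]$, all centered partial sums lie in $[-\tau,\tau]$ with probability at least $1-\delta/2$.

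### B.1 A Guessing Problem

A *stack* is a sequence of entries $(t_i,y_i)\in\mathcal T\times\{\pm1\}$, listed from the bottom. We call $t_i$ a claim and $y_i$ a guess. A *site* is a pair $(s,t)$, where $s$ is a stack of length less than $K$ and $t\in\mathcal T$. Entry $i$ of a stack $s$ occupies the site $(s_{<i},t_i)$.

The population is indexed by one bias $v(s,t)$ per site. We draw these biases independently and uniformly from $[-1,1]$. Given $v$, a *user* has at each site an independent observation $u(s,t)$, which is the average of $R$ independent signs with mean $v(s,t)$.

Along a stack, write $v_i$ and $u_i$ for the values at the site of entry $i$. The population payoff, the user's payoff, and the corresponding errors of the claim are

$$M_i=\sum_{l<i}y_lv_l,\qquad X_i=\sum_{l<i}y_lu_l,\qquad e_i=\frac{|t_i-M_i|}\tau,\qquad\hat e_i=\frac{|t_i-X_i|}\tau.$$

The user is *awake* at the site of entry $i$ if $\hat e_l\le B$ for all $l\le i$. The user's *record* contains the observations at awake sites and no others. Whether a site is awake is determined by the recorded observations at the sites preceding it.

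A stack of length $k$ is *admissible* if $e_i\le B+1$ for all $i$. It is *winning* if it is admissible and $M_{k+1}\ge\rho k/4$.

**Lemma 2.** *Let $N^*=\lfloor\rho k/(8R(B+2)\tau)\rfloor$. Given $N\le N^*$ records drawn independently from the population, any learner outputs a winning stack with probability at most $\delta/2$.*

*Proof.* Condition on the records and the learner's randomness. This fixes the output stack.

The likelihood of a record is a product of binomial likelihoods over its awake sites. The biases are therefore independent under the posterior, and each $(1+v_i)/2$ has a Beta distribution. Let $A_i$ be the set of sampled users awake at entry $i$. The posterior mean of $v_i$ is $\bar v_i=R\sum_{z\in A_i}u_{z,i}/(R|A_i|+2)$. Equivalently,

$$\sum_{z\in A_i}(u_{z,i}-\bar v_i)=\frac2R\,\bar v_i. \tag{7}$$

This identity holds for every value of the data, so it does not matter how the learner selected the stack.

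Put $\bar M_i=\sum_{l<i}y_l\bar v_l$. With posterior probability at least $1-\delta/2$, we have $|M_i-\bar M_i|\le\tau$ for all $i\le k+1$. Suppose that this holds and that the stack is admissible.

Each user is awake on an initial segment of the stack. If that segment ends at entry $j$, then

$$\sum_{i\le j}y_i(u_{z,i}-\bar v_i)\le|X_{z,j}-t_j|+|t_j-M_j|+|M_j-\bar M_j|+2\le(2B+4)\tau.$$

Multiply (7) by $y_i$, sum over $i$, and exchange the two sums. This gives $\bar M_{k+1}\le RN(B+2)\tau\le\rho k/8$. For large $K$ it follows that $M_{k+1}\le\rho k/8+\tau<\rho k/4$, so the stack is not winning. $\square$

A learner might steer toward sites with tiny biases, where either guess is nearly correct. The next lemma rules this out.

**Lemma 3.** *With probability at least $1-2^{-k}$ over $v$, every admissible stack satisfies $\sum_{i\le k}|v_i|\ge\rho k/2$.*

*Proof.* Given a prefix and its biases, at least one and at most $N_0=4B+6$ next entries have $e_i\le B+1$. List them in a fixed order, repeating the last if necessary. Every admissible stack is then described by an index sequence in $[N_0]^k$.

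Fix an index sequence. Each successive site is new and is determined by earlier biases, so $v_1,\dots,v_k$ are independent and uniform. At least $k/2$ of them lie in $[-\rho,\rho]$ with probability at most $2^k\rho^{k/2}=(2N_0)^{-k}$. Take a union bound over index sequences. $\square$

### B.2 Tolerating Faulty Moves

The local optima constructed below will be accurate only on average. However, a single false claim can put nearly all users to sleep. We therefore allow entries to be removed.

A *log* $h$ is a sequence of at most $K$ moves, applied to an initially empty stack. A move either pushes an entry $(t,y)$ or pops the top entry. Popping an empty stack does nothing. At time $i$, an entry pushed at time $i_0<i$ has *age* $a=i-i_0$.

A user approves moves by two rules.

- A pop is approved if some entry on the stack has $\hat e>g(a)-1$, where $a$ is its age.
- A push of $(t,y)$ is approved if every entry on the stack has $\hat e\le g(a)+1$, and the new entry has $\hat e\le2$ and $yu\ge-r$.

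All other moves are rejected. The threshold grows with age so that a borderline claim cannot justify both pushes and pops forever.

Approval depends only on the record. If the user is asleep at some entry of the stack, the record shows an entry with $\hat e>B$, so only a pop is approved. Otherwise all the errors $\hat e$ are known, and the new observation is recorded whenever the new entry has $\hat e\le2$.

The *cost* of a move is the probability, given $v$, that a user rejects it. Let $C(h)$ be the total cost of the moves of $h$.

**Lemma 4.** *Every log of length less than $K$ has a next move of cost at most $\delta$. Moreover, suppose that the event of Lemma 3 holds, $|h|=K$, and $C(h)\le7\delta K$. Then the final stack has at least $k$ entries, and its bottom $k$ entries form a winning stack.*

*Proof.* Fix the current stack $s$ and a proposed move. Call a user *typical* if $|X_i-M_i|\le\tau$ for all $i\le|s|+1$ and, for a push, $|u-v|\le r$ at the new site. A user is typical with probability at least $1-\delta$. Typical users have $|\hat e_i-e_i|\le1$.

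If some entry has $e>g(a)$, all typical users approve a pop. Otherwise they all approve pushing the claim nearest to $M_{|s|+1}$, with a guess $y$ satisfying $yv=|v|$. This proves the first statement.

For the second, call a move *faulty* if its cost is at least $1/2$. The number $N_f$ of faulty moves is at most $14\delta K$. Every other move is approved by some typical user, which has two consequences.

(i) At a non-faulty pop, some entry has $e>g(a)-2$.

(ii) At a non-faulty push, all old entries have $e\le g(a)+2$, and the new entry has $e\le3$ and $yv\ge-2r$.

*There are few pops.* Consider a non-faulty pop at time $i$. Take an entry as in (i), pushed at time $i_0=i-a$. Its own push was faulty, since $e>3$. For $1\le a'\le a/2$ we have $e>g(a)-2\ge g(a')+2$. By (ii), every push during $[i_0,i_0+\lfloor a/2\rfloor]$ is therefore faulty.

The entry stays on the stack throughout this window, so more than half of the window's moves are pushes. The window has at least $(a+1)/2$ moves. Hence at least a quarter of the moves in $[i_0,i]$ are faulty.

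Let $U$ be the union of these intervals and of the singletons at faulty times. A minimal subcover contains each time at most twice. Thus $|U|\le8N_f\le K/4$, and $U$ contains every pop.

*The bottom entries are admissible.* Let $i^*$ be the last time outside $U$. Its move is a non-faulty push. By then there have been at least $K-|U|$ pushes, and the whole log has at most $|U|$ pops. So the height is at least $k$ from that move onward, and the bottom $k$ entries never change again. By (ii) at time $i^*$, each has $e\le g(K)+2\le B+1$.

*Their payoff is large.* All but at most $N_f$ of these entries satisfy $y_iv_i\ge-2r$, which implies $y_iv_i\ge|v_i|-4r$. By Lemma 3,

$$M_{k+1}\ge\frac{\rho k}2-4rk-2N_f\ge\frac{\rho k}2-\frac{\rho k}8-\frac{\rho k}8=\frac{\rho k}4.\qquad\square$$

### B.3 A Potential on Logs

Logs form a tree under appending and deleting the last move. We need a risk that extends cheap logs, erases expensive ones, and has no local minimum between these regimes. We add a register that tracks the population cost, so that all users switch regimes at the same place.

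Put $\omega=\lfloor\delta K\rfloor$ and $\epsilon_0=\delta/4$. For large $K$, we have $1/\omega\le\delta/4$. A *state* is a pair $(h,\lambda)$ with $\lambda\in\{-\omega,\dots,K\}$. A step changes $h$ along one tree edge or changes $\lambda$ by one.

Let $z$ be a pair of independent records. Let $C'(h)$ and $C''(h)$ count the moves of $h$ rejected by the two users. Define

$$\phi_z(h,\lambda)=\min\{\lambda-3\delta|h|,\ \omega+\delta|h|\}+\frac{(\lambda-C'(h))(\lambda-C''(h))}{2\omega}.$$

One step changes $\phi_z$ by at most $1+2K/\omega\le\Lambda:=5/\delta$. By independence, the population mean is

$$\Phi(h,\lambda)=\min\{\lambda-3\delta|h|,\ \omega+\delta|h|\}+\frac{(\lambda-C(h))^2}{2\omega}.$$

**Lemma 5.** *If no step from $(h,\lambda)$ lowers $\Phi$ by more than $\epsilon_0$, then $|h|=K$ and $C(h)\le7\delta K$.*

*Proof.* Put $\mu=(\lambda-C(h))/\omega$ and $\zeta=\epsilon_0+1/(2\omega)\le3\delta/8$. We may bound the change in $\Phi$ from above by keeping a currently active branch of the minimum.

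Suppose that the second branch is active. If $|\mu|>\zeta$, moving $\lambda$ toward $C(h)$ is allowed and changes $\Phi$ by at most $-|\mu|+1/(2\omega)<-\epsilon_0$. So $|\mu|\le\zeta$. The log is nonempty, since otherwise $\lambda=\mu\omega<\omega$ and this branch would be inactive. Deleting its last move, of cost $c\le1$, changes $\Phi$ by at most

$$-\delta+\mu c+\frac{c^2}{2\omega}\le-\frac\delta2<-\epsilon_0,$$

a contradiction.

The first branch is therefore active. If $\mu<-2$, increasing $\lambda$ is allowed and lowers $\Phi$ by more than $\epsilon_0$. So $\mu\ge-2$. If $|h|<K$, Lemma 4 supplies a move of cost $c\le\delta$. Appending it changes $\Phi$ by at most $-3\delta-\mu c+c^2/(2\omega)<-\epsilon_0$. Hence $|h|=K$.

Finally, activity of the first branch gives $\lambda\le\omega+4\delta K$. Thus $C(h)=\lambda-\mu\omega\le3\omega+4\delta K\le7\delta K$. $\square$

### B.4 Encoding States as Prompts

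Changing an early move changes all later sites. To keep the influence of each token small, we encode logs with Schulman's convolutional tree code. Write $d_H$ for Hamming distance and $d_{\rm tr}$ for distance in the tree of logs.

**Lemma 6.** *If $|\mathcal W|>512K$, there are maps $\mathrm{enc}$ from logs to $\mathcal W^K$ and $\mathrm{dec}$ from $\mathcal W^K$ to logs with three properties:*

1. *Adjacent logs have encodings at Hamming distance one.*
2. *$\mathrm{dec}(\mathrm{enc}(h))=h$ for every log $h$.*
3. *$d_{\rm tr}(\mathrm{dec}(x),\mathrm{dec}(x'))\le4d_H(x,x')$ for all $x,x'$.*

*Proof.* Number the moves $1,\dots,A$, where $A=1+2|\mathcal T|\le2\sqrt K$ for large $K$. Choose a prime $q$ with $64A^2<q\le128A^2$. Identify $q$ tokens with $\mathbb F_q$, and call one further token *blank*. For $\xi_0,\dots,\xi_{K-1}\in\mathbb F_q$, set

$$\mathrm{enc}(h)_j=\sum_{i\le j}\xi_{j-i}h_i\quad(j\le|h|),$$

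and leave later positions blank. Property 1 is immediate.

Choose the $\xi_i$ independently and uniformly. Fix a sequence of $l$ move differences whose first term is nonzero. By triangularity, the $l$ resulting symbol differences are uniform on $\mathbb F_q^l$. At least half of them vanish with probability at most $2^lq^{-l/2}$. There are at most $(2A)^l$ such sequences, and $\sum_{l\ge1}(4A/\sqrt q)^l<1$. Fix a choice of $\xi$ that avoids all these events.

If $h,h'$ have lengths $j\le j'$ and a longest common prefix of length $a$, then

$$d_H(\mathrm{enc}(h),\mathrm{enc}(h'))\ge\frac{j-a}2+(j'-j)\ge\frac14d_{\rm tr}(h,h').$$

So the inverse of $\mathrm{enc}$ satisfies property 3 on codewords.

Extend it one string $x$ at a time. For each string $x'$ already decoded, take the tree ball of radius $4d_H(x,x')$ about $\mathrm{dec}(x')$. These balls intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a finite tree share a vertex, and we take such a vertex as $\mathrm{dec}(x)$. $\square$

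Let $x$ be the first $K$ tokens of a prompt $T$. Let $\lambda(T)$ be the number of nonblank tokens among the next $K+\omega$, minus $\omega$. Ignore the remaining positions, and define

$$f_0(T,z)=\phi_z(\mathrm{dec}(x),\lambda(T))+5\Lambda\min_hd_H(x,\mathrm{enc}(h)).$$

This function does not depend on $v$. One replacement changes it by at most $9\Lambda$. It depends on at most $3K$ positions, so its range over prompts has length at most $27\Lambda K$.

If $x$ is not a codeword, one replacement toward a nearest codeword lowers $f_0$ by at least $\Lambda>\epsilon_0$ for every $z$. If $x$ is a codeword, every step of Appendix B.3 is realized by one replacement. Hence every $\epsilon_0$-locally optimal prompt for $\mathbb Ef_0$ decodes to a state satisfying the hypothesis of Lemma 5.

Combining Lemmas 2 to 5, a learner with at most $N^*$ records finds such a prompt with probability at most $2^{-k}+\delta/2\le1/4$, averaged over $v$.

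### B.5 Scaling

Take $K=2\lfloor D/(2\ln^5D)\rfloor$. Since $1/\delta=O(\ln^2K)$, for $D\ge D_0$ we have

$$540/\delta^2\le\ln^5D,\qquad3K\le n,\qquad512K<|\mathcal W|,\qquad N^*\ge\sqrt K/\ln^8K.$$

Set $p=180\epsilon/(\sigma\delta^2)$, which is at most 1 by the hypothesis on $\sigma$. With probability $p$, an example is a pair of records and has loss $\sigma f_0/(9\Lambda)$. Otherwise it is a null symbol with loss zero.

Assumption 1 holds. The population risk is $(\epsilon/\epsilon_0)\mathbb Ef_0$. Its range has length at most $540K\epsilon/\delta^2\le\Delta$, so Assumption 2 holds. Its $\epsilon$-local optima are exactly the $\epsilon_0$-local optima of $\mathbb Ef_0$.

Suppose that the learner has at most $N^*/(8p)$ examples. By Markov's inequality, they contain more than $N^*$ records with probability at most $1/4$. This count is independent of $v$. The success probability, averaged over $v$, is therefore at most $1/2$. So it is at most $1/2$ for some fixed population. For large $D$,

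$$\frac{N^*}{8p}\ge\frac\sigma\epsilon\cdot\frac{\sqrt D}{\ln^{16}D}=\frac{\sigma\sqrt\Delta}{\epsilon^{3/2}\ln^{16}D}.$$

For the other term, fix a token $a$. Let $f(T,z)=\sigma z\,\mathbf 1\{T_1=a\}$, where $z$ is a sign with mean $2\epsilon/\sigma$ or $-2\epsilon/\sigma$. These two populations have disjoint sets of $\epsilon$-local optima, and their KL divergence is $O(\epsilon^2/\sigma^2)$. Pinsker's inequality gives the bound $\Omega(\sigma^2/\epsilon^2)$. Use whichever construction gives the larger bound.

Finally, both example spaces are finite, so we can add a constant to make $f\ge0$. Identify $z$ with the minority text, and set the scores

$$h([T,S^+])=1-\sqrt{f(T,S^+)},\qquad h([T,S^-])=0.$$

Then (1) equals $f$. The majority distribution can be any fixed distribution. $\square$

## C Proof of Theorem 3

### C.1 Estimating Vector Means

We use Kashin's representation theorem (see Lyubarskii & Vershynin, 2010). There is an absolute constant $K_0\ge1$ such that, for every $d$, some matrix $A\in\mathbb R^{d\times2d}$ with orthonormal rows has the following property: every $g\in\mathbb R^d$ equals $Aa$ for some $a$ with $\|a\|_\infty\le K_0\|g\|/\sqrt d$. Let $a(g)$ be the representation of least Euclidean norm among these.

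**Lemma 7.** *Let $\xi\le\varrho$. The means of $N$ adaptively chosen functions $g$ into $\mathbb R^d$ with $\|g(z)\|\le\varrho$ can all be estimated to Euclidean error $\xi$, with probability at least $1-\beta$, using $\tilde O(\varrho^2/\xi^2+\varrho\sqrt{dN}/\xi)$ examples.*

*Proof.* The $2d$ functions $q_l(z)=\sqrt d\,a_l(g(z))/(K_0\varrho)$ take values in $[-1,1]$. Put $\alpha=\xi/(3K_0\varrho)$. Bisection with $\lceil\log_2(1/\alpha)\rceil$ valid comparisons estimates each $Pq_l$ within $2\alpha$. Rescaling and applying $A$ then estimates $Pg$ within $2\sqrt2K_0\varrho\alpha\le\xi$. Apply Lemma 1 with $k=b=2dN\lceil\log_2(1/\alpha)\rceil$. $\square$

### C.2 The Descent Method

Suppose that at $x_t$ we have an estimate $\hat g_t$ with $\|\hat g_t-\nabla F(x_t)\|\le\epsilon/4$. Put

$$\hat{\mathcal G}_t=L\big(x_t-\Pi_{\mathcal C}(x_t-\hat g_t/L)\big).$$

If $\|\hat{\mathcal G}_t\|\le3\epsilon/4$, output $x_t$. Projection is nonexpansive, so $\|\mathcal G(x_t)\|\le\epsilon$.

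Otherwise set $x_{t+1}=x_t-s\hat{\mathcal G}_t/\|\hat{\mathcal G}_t\|$ with $s=\epsilon/(2L)$. This point lies in $\mathcal C$ because $s\le\|\hat{\mathcal G}_t\|/L$. Smoothness and the projection inequality $\langle\hat g_t,\hat{\mathcal G}_t\rangle\ge\|\hat{\mathcal G}_t\|^2$ give

$$F(x_{t+1})\le F(x_t)-\frac{s\epsilon}2+\frac{Ls^2}2=F(x_t)-\frac{\epsilon^2}{8L}.$$

The method therefore stops at some $t\le t_{\max}=\lfloor8L\Delta/\epsilon^2\rfloor$. We halt it at $t_{\max}$ in any case.

### C.3 Supplying the Gradients

Let $I=\lceil\log_2(G/\epsilon)\rceil$ and $\xi=\epsilon/(4(I+1))$. Estimate $\nabla F(x_0)$ within $\xi$ by averaging over a separate sample of size $\tilde O(G^2/\epsilon^2)$.

The *level* of a time $t\ge1$ is the largest $i\le I$ such that $2^i$ divides $t$.

- At level $I$, obtain $\hat g_t$ by estimating the mean of $\nabla f(x_t,z)$.
- At level $i<I$, estimate the mean of $\nabla f(x_t,z)-\nabla f(x_{t-2^i},z)$, and add the result to $\hat g_{t-2^i}$.

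In the second case, $t-2^i$ is zero or has a higher level. Each $\hat g_t$ is thus a sum of at most $I+1$ estimates, and error $\xi$ in each is enough.

Level $i$ is used at most $t_{\max}2^{-i}$ times. Its functions have norm at most $2^i\epsilon$, by smoothness for $i<I$ and by the gradient bound for $i=I$.

Give each level its own examples and its own instance of Lemma 7. From the viewpoint of one level, the other levels' data and coins are independent randomness of the caller. Allow failure probability $\beta/(I+2)$ for each level and for the initial estimate. The total number of examples is

$$\sum_{i=0}^I\tilde O\Big(4^i+2^i\sqrt{d\,t_{\max}2^{-i}}\Big)=\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{\sqrt{dGL\Delta}}{\epsilon^{3/2}}\Big).$$

Each iteration evaluates at most two gradients per example.

### C.4 Necessity of the First Term

Take $\mathcal C=[-2\epsilon/L,2\epsilon/L]\times\mathbb R^{d-1}$, $x_0=0$, and $f(x,z)=Gz\,x^{(1)}$, where $x^{(1)}$ is the first coordinate. Let $z$ be a sign with mean $2\epsilon/G$ or $-2\epsilon/G$. The initial gap is $4\epsilon^2/L\le\Delta$.

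A point with $\|\mathcal G(x)\|\le\epsilon$ has its first coordinate within $\epsilon/L$ of the minimizing endpoint. It therefore identifies the sign of the mean. As in Appendix B.5, this requires $\Omega(G^2/\epsilon^2)$ examples. $\square$
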